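# The range of relaxation parameters in a half-space algorithm for the variational inequality problem over the fixed point set of a cutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation parameters $\alpha_k$ in the half-space algorithm of Cegielski, Gibali, Reich and Zalas for VIP$(\mathcal F,C)$. Here $C\subseteq\mathbb R^n$ is the fixed point set of a cutter $T$ with $I-T$ closed at $0$, and $\mathcal F$ is continuous and strongly monotone near $C$ and satisfies a coercivity condition. Convergence is known for $\alpha_k\in[\mu,2-\mu]$. For each $C$ other than $\mathbb R^n$ or a hyperplane, we characterize the sequences in $[0,2]$ for which the algorithm converges for all such $T$ and $\mathcal F$. If $C$ has nonempty interior, we show that a constant parameter $\alpha$ makes the solution locally asymptotically stable for every such $T$ if and only if $\alpha<\alpha^*$, where $\alpha^*\in(2,\infty]$ depends only on the normal cone at the solution. At a planar corner of angle $\psi<\pi/2$ we obtain $\alpha^*=2/(1-\sin\psi)$.

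## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\mathcal F:\mathbb R^n\to\mathbb R^n$. The variational inequality problem VIP$(\mathcal F,C)$ asks for a point $x^*\in C$ with
$$\langle\mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Classical methods for (1.1) evaluate the metric projection $P_C$ at every step. Fukushima [5] used instead a half-space built from a subgradient, and Censor and Gibali [4] admitted more general half-spaces. Cegielski, Gibali, Reich and Zalas [2] took $C=\operatorname{Fix}(T)$ for a cutter $T$ and studied the iteration
$$z^k=x^k-\rho_k\frac{\mathcal F(x^k)}{\|\mathcal F(x^k)\|},\qquad x^{k+1}=z^k+\alpha_k\big(P_{H_k}(z^k)-z^k\big),\tag{1.2}$$
where $H_k\supseteq C$ is determined by $x^k$ and $T(x^k)$. They proved convergence when $\rho_k\to0$, $\sum\rho_k=\infty$ and $\alpha_k\in[\mu,2-\mu]$ for some $\mu>0$ [2, Theorem 4.5]. The later extensions to sequences of cutters [6], to Hilbert space [7] and to split feasibility constraints [3] keep this restriction on $\alpha_k$.

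We determine how far the restriction can be removed. All the other hypotheses of [2], recalled in Sections 2 and 3, remain in force.

First let $\alpha_k\in[0,2]$. Put $w_k=\alpha_k$ if $C$ has interior points, and $w_k=\alpha_k(2-\alpha_k)$ otherwise. Suppose that $C$ is neither $\mathbb R^n$ nor a hyperplane. Then (1.2) converges to $x^*$ for all $T$, $\mathcal F$ and $x^0$ if and only if
$$\lim_{k\to\infty}\ \inf\Big\{\sum_{i=k}^{l-1}w_i\ \Big|\ \sum_{i=k}^{l-1}\rho_i\ge s\Big\}=\infty\quad\text{for every }s>0\tag{1.3}$$
(Theorem 4.4). For such sets, reflections ($\alpha_k\equiv2$) are therefore permitted exactly when $\operatorname{int}C\neq\emptyset$.

Next let $\operatorname{int}C\ne\emptyset$. Near the solution one can then go beyond $2$. We associate with the normal cone of $C$ at $x^*$ a number $\alpha^*\in(2,\infty]$. For $\alpha_k\equiv\alpha>0$, the solution is asymptotically stable for every $T$ if and only if $\alpha<\alpha^*$ (Theorems 5.4 and 5.5).

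For $x^*$ on the boundary of $C$, let $\omega$ be the largest angle between two normals at $x^*$, and let $\theta$ be the half-angle of the widest circular cone contained in the tangent cone. Then $\alpha^*=\infty$ if $\omega\le\pi/2$, and otherwise
$$\frac{2}{1-\sin2\theta}\le\alpha^*\le\frac{2}{1-\sin\omega}.\tag{1.4}$$
The bounds coincide when the normal cone is two-dimensional or circular. When they differ, we do not have a closed formula for $\alpha^*$.

The closest precedents concern feasibility problems. Motzkin and Schoenberg [10] discovered that the behavior of reflections depends on whether the feasible polyhedron has interior points. Goffin [8] used inscribed circular cones to obtain finite termination for a range of parameters below $2$. The endpoint $2/(1+\sin2\theta)$ of his range and the lower bound in (1.4) are the two roots of $\alpha^2\cos^22\theta=4(\alpha-1)$. Cutter methods with an additive overshoot are analyzed in [1, 9] by means of an interior ball, a device which we also use. To the best of our knowledge, the criterion (1.3) and the threshold $\alpha^*$ are new.

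Section 2 contains the definitions and the proof of (1.4), and Section 3 describes the algorithm. Parameters in $[0,2]$ are treated in Section 4 and larger ones in Section 5. Section 6 applies the results to corners and circular cones. A technical lemma is proved in the Appendix.

## 2. Preliminaries

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, $d(x):=\operatorname{dist}(x,C)$, and $B(x,r)$ is a closed ball. We put
$$H(x,y):=\{p\in\mathbb R^n\mid\langle p-y,x-y\rangle\le0\}.$$

**Definition 2.1.** An operator $T:\mathbb R^n\to\mathbb R^n$ with a fixed point is a *cutter* if $\operatorname{Fix}(T)\subseteq H(x,T(x))$ for all $x$. We call a cutter *admissible* if $\operatorname{Fix}(T)=C$ and $I-T$ is closed at $0$. The latter means that $x^j\to x$ and $\|x^j-T(x^j)\|\to0$ imply $x\in C$.

The projection $P_C$ is admissible. If $C=\{x\mid f(x)\le0\}$ for a convex $f:\mathbb R^n\to\mathbb R$, then so is every *subgradient projection* relative to $f$ [2, Lemma 2.20]. This operator fixes $C$ and sends $x\notin C$ to $x-f(x)g/\|g\|^2$ for a chosen $g\in\partial f(x)$.

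The following fact is well known; compare [7, Proposition 2.10].

**Lemma 2.2.** *If $T$ is admissible, $\{x^j\}$ is bounded and $\|x^j-T(x^j)\|\to0$, then $d(x^j)\to0$.*

**Proof.** Every cluster point of the bounded sequence lies in $C$. ∎

For a real sequence $\{a_i\}$ we write $a[k,l):=\sum_{i=k}^{l-1}a_i$. We fix positive step sizes satisfying
$$\lim_{k\to\infty}\rho_k=0,\qquad\sum_{k=0}^\infty\rho_k=\infty.\tag{2.1}$$

**Definition 2.3.** A nonnegative sequence $\{w_k\}$ *dominates* $\{\rho_k\}$ if (1.3) holds.

**Example 2.4.** Domination holds if $\rho_k/w_k\to0$, and in particular if $\inf w_k>0$. Let $\rho_k=1/(k+1)$. Then $(k+1)^{-p}$ dominates $\{\rho_k\}$ exactly when $p<1$. The indicator sequence of the perfect squares dominates $\{\rho_k\}$, while that of the powers of $2$ does not.

In the rest of this section, $\operatorname{int}C\ne\emptyset$ and $x^*\in C$. Denote the cone of inward normals and the set of its unit vectors by
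$$N:=\{v\mid\langle v,p-x^*\rangle\ge0\text{ for all }p\in C\},\qquad U:=\{u\in N\mid\|u\|=1\}.$$

**Definition 2.5.** Let $\alpha>0$. An *$\alpha$-sequence* is a finite sequence of pairs $(t_i,u_i)$ with $u_i\in U$ and
$$0<t_i\le\alpha\Big(1-\Big\langle u_i,\sum_{j<i}t_ju_j\Big\rangle\Big).\tag{2.2}$$
Its *length* is $L=\sum t_i$. Let $G(\alpha)\in[0,\infty]$ be the supremum of these lengths. The *critical parameter* of $C$ at $x^*$ is
$$\alpha^*:=\sup\{\alpha>0\mid G(\alpha)<\infty\}.$$

Thus an $\alpha$-sequence is a run of the classical relaxation method for the linear system $\langle u,y\rangle\ge1$, $u\in U$, started at $0$ with parameters at most $\alpha$. The function $G$ is nondecreasing. If the constant $1$ in (2.2) is replaced by $P>0$, then scaling gives $L\le G(\alpha)P$.

If $x^*\in\operatorname{int}C$, then $U=\emptyset$, $G=0$ and $\alpha^*=\infty$. Otherwise let $\omega$ be the largest angle between two elements of $U$, and put
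$$\nu=\sin\theta:=\max_{\|e\|=1}\min_{u\in U}\langle u,e\rangle,\qquad\theta\in(0,\pi/2].$$
We have $\nu>0$, because $B(p,\eta)\subseteq C$ implies $\langle u,p-x^*\rangle\ge\eta$ on $U$. Fix a maximizer $e$. Every $u\in U$ makes an angle of at most $\pi/2-\theta$ with $e$. Hence $\omega\le\pi-2\theta$, and
$$\Big\|\sum v_j\Big\|\ge\nu\sum\|v_j\|\quad\text{for finitely many }v_j\in N.\tag{2.3}$$
For a nonempty $\alpha$-sequence, expanding the square and using (2.2) gives $\|\sum t_iu_i\|^2\le\sum t_i(2+t_i)$. Together with (2.3), this yields
$$\nu^2L\le2+\max_it_i.\tag{2.4}$$

**Proposition 2.6.** *Let $\operatorname{int}C\neq\emptyset$ and let $x^*$ be a boundary point of $C$.*

(i) *If $\omega\le\pi/2$, then $\alpha^*=\infty$.*

(ii) *If $\omega>\pi/2$, then (1.4) holds. In particular, $2<\alpha^*<\infty$.*

(iii) *$G(\alpha)<\infty$ if and only if $\alpha<\alpha^*$.*

**Proof.** (i) All the products $\langle u_i,u_j\rangle$ are nonnegative, so $t_i\le\alpha$. Now (2.4) bounds $L$.

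(ii) For the upper bound, let $\alpha=2/(1-\sin\omega)$. Let $u_0,u_1,\dots$ alternate between two elements of $U$ at angle $\omega$, and define $t_i$ by equality in (2.2). Put $\lambda:=-\frac\alpha2\cos\omega>0$. Then $\lambda^2=\alpha-1>1$, and
$$t_0=\alpha,\qquad t_1=\alpha(1+2\lambda),\qquad t_{i+2}=2\lambda t_{i+1}-\lambda^2t_i.$$
Therefore $t_{i+1}-\lambda t_i=\lambda^i(t_1-\lambda t_0)>0$. So $t_i\ge\alpha\lambda^i$ and $G(\alpha)=\infty$.

For the lower bound, note that $\theta<\pi/4$. Let $2\le\alpha<2/(1-\sin2\theta)$, so that
$$b:=1-2/\alpha\in[0,\sin2\theta).$$
Given an $\alpha$-sequence, put $L_i:=\sum_{j<i}t_j$ and $y_i:=-e/\nu+\sum_{j<i}t_ju_j$. Since $\langle u_i,e\rangle\ge\nu$, we have
$$t_i\le-\alpha\langle u_i,y_i\rangle.\tag{2.5}$$
Consequently,
$$\|y_{i+1}\|^2\le\|y_i\|^2+bt_i^2,\qquad\langle y_{i+1},e\rangle\ge\langle y_i,e\rangle+\nu t_i.\tag{2.6}$$

We may assume that there is a first index $i_0$ with $L_{i_0}\ge2/\nu^2$. Since $t_i\le\alpha(1+L_i)$, the number $L_{i_0}$ is bounded in terms of $\alpha$ and $\nu$. For $i\ge i_0$ we have $\langle y_i,e\rangle\ge\nu L_i/2$ and $\|y_i\|\le2L_i$. Thus the angle $\varphi_i$ between $y_i$ and $e$ satisfies $\cos\varphi_i\ge\nu/4$.

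Consider a step with $i\ge i_0$, and write $\varphi=\varphi_i$ and $\tau=t_i/\|y_i\|$. The angle between $u_i$ and $y_i$ is at most $\varphi+\pi/2-\theta$. Hence (2.5) gives $0<\tau\le\alpha\sin(\varphi-\theta)$. By (2.6),
$$\cos^2\varphi_{i+1}-\cos^2\varphi\ge\frac{(\cos\varphi+\nu\tau)^2}{1+b\tau^2}-\cos^2\varphi=\frac{\tau A(\tau)}{1+b\tau^2},$$
where
$$A(\tau):=2\nu\cos\varphi-\tau(b\cos^2\varphi-\nu^2).$$
The function $A$ is affine and $A(0)\ge\nu^2/2$. At the other endpoint we use $2=\alpha(1-b)$ and the identities
$$\cos\varphi+\nu\sin(\varphi-\theta)=\cos\theta\cos(\varphi-\theta),\qquad\nu+\cos\varphi\sin(\varphi-\theta)=\sin\varphi\cos(\varphi-\theta).$$
They give
$$A\big(\alpha\sin(\varphi-\theta)\big)=\frac\alpha2\cos(\varphi-\theta)\,(\sin2\theta-b\sin2\varphi)\ge\nu(\sin2\theta-b)>0.$$
So there is $\kappa>0$, depending only on $\alpha$ and $\theta$, such that
$$\cos^2\varphi_{i+1}-\cos^2\varphi_i\ge\kappa\,\frac{t_i}{L_i}\ge\kappa\log\frac{L_{i+1}}{L_i}\qquad(i\ge i_0).$$
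Summation yields $L\le L_{i_0}\exp(1/\kappa)$. Hence $G(\alpha)<\infty$.

(iii) Since $G$ is nondecreasing, it suffices to show that $G(\alpha)<\infty$ implies $G(\alpha')<\infty$ for some $\alpha'>\alpha$. Put $\varepsilon=1/\alpha-1/\alpha'$. An $\alpha'$-sequence of length $L$ satisfies (2.2) with $1+\varepsilon L$ in place of $1$. Thus $L\le G(\alpha)(1+\varepsilon L)$, which bounds $L$ when $\varepsilon G(\alpha)<1$. ∎

## 3. The algorithm

From now on $T$ is admissible and $\mathcal F$ satisfies the following conditions from [2]. The first guarantees that (1.1) has a unique solution $x^*$.

**Condition 3.1.** For some $\varepsilon_0,\gamma>0$, the operator $\mathcal F$ is continuous on $\{x\mid d(x)\le\varepsilon_0\}$ and satisfies $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\gamma\|x-y\|^2$ on this set.

**Condition 3.2.** There are $q\in C$, $\beta>0$ and a bounded set $E$ such that $\langle\mathcal F(x),x-q\rangle\ge\beta\|\mathcal F(x)\|$ whenever $x\notin E$.

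Both conditions hold for $\mathcal F(x)=x-a$, in which case $x^*=P_C(a)$.

**Algorithm 3.3** ([2, Algorithm 3.7], with arbitrary $\alpha_k\ge0$).

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iteration step:** Given $x^k$,

1. put $g^k:=\mathcal F(x^k)/\|\mathcal F(x^k)\|$, or $g^k:=0$ if $\mathcal F(x^k)=0$, and let $z^k:=x^k-\rho_kg^k$;
2. put $H_k:=H(x^k,T(x^k))$ and $x^{k+1}:=z^k+\alpha_k(P_{H_k}(z^k)-z^k)$.

Let $\delta_k:=\operatorname{dist}(z^k,H_k)$ and $t_k:=\alpha_k\delta_k$. If $\delta_k>0$, let $u^k$ be the unit vector in the direction of $T(x^k)-x^k$. Otherwise let $u^k:=0$. Then
$$x^{k+1}=x^k-\rho_kg^k+t_ku^k.\tag{3.1}$$

**Lemma 3.4.** *Let $B(p,\eta)\subseteq C$, where $\eta\ge0$. Then*

(i) $\|x^k-T(x^k)\|-\rho_k\le\delta_k\le d(z^k)$;

(ii) $\langle u^k,p-z^k\rangle\ge\delta_k+\eta$ *whenever* $\delta_k>0$;

(iii) $\|x^{k+1}-p\|^2\le\|z^k-p\|^2-\alpha_k(2-\alpha_k)\delta_k^2-2\eta\alpha_k\delta_k$;

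(iv) $\|x^{k+1}-x^k-\alpha_k(T(x^k)-x^k)\|\le(1+\alpha_k)\rho_k$.

**Proof.** We have $P_{H_k}(x^k)=T(x^k)$, $C\subseteq H_k$ and $\|z^k-x^k\|\le\rho_k$, which gives (i). Part (ii) says that $p-\eta u^k\in H_k$. Expanding $\|z^k+t_ku^k-p\|^2$ and using (ii) gives (iii). Part (iv) follows from the nonexpansivity of $P_{H_k}-I$. ∎

**Lemma 3.5.** *For $0<\zeta\le R$ there are $\varepsilon,c>0$ such that $d(x)\le\varepsilon$ and $\zeta\le\|x-x^*\|\le R$ imply $\langle\mathcal F(x),x-x^*\rangle\ge c\|\mathcal F(x)\|>0$.*

**Proof.** If $\varepsilon\le\varepsilon_0$ is small enough, then Condition 3.1 and (1.1) give
$$\langle\mathcal F(x),x-x^*\rangle\ge\gamma\zeta^2-\|\mathcal F(x^*)\|\,d(x)\ge\gamma\zeta^2/2.$$
Moreover, $\mathcal F$ is bounded on the compact set of such points $x$. ∎

## 4. Convergence

In this section $\alpha_k\in[0,2]$ and
$$w_k:=\begin{cases}\alpha_k&\text{if }\operatorname{int}C\ne\emptyset,\\ \alpha_k(2-\alpha_k)&\text{if }\operatorname{int}C=\emptyset.\end{cases}$$
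By Lemma 3.4(iii),
$$\|x^{k+1}-p\|\le\|z^k-p\|\le\|x^k-p\|+\rho_k\quad\text{for all }p\in C.\tag{4.1}$$

**Lemma 4.1.** *If $\{w_k\}$ dominates $\{\rho_k\}$, then $\{x^k\}$ is bounded and $d(x^k)\to0$.*

**Proof.** Boundedness is proved as in [5, 2]. If $x^k\notin E$ and $\rho_k\le2\beta$, then Condition 3.2 gives $\|z^k-q\|\le\|x^k-q\|$. So, by (4.1), for large $k$ the distance to $q$ can increase only when $x^k\in E$, and then by at most $\rho_k$.

Suppose that $d(x^l)\ge3\varepsilon>0$ for infinitely many $l$. For such a large $l$, let $k<l$ be the largest index with $\rho[k,l)\ge\varepsilon$. By (2.1), $k\to\infty$ as $l\to\infty$, and eventually $\rho[k,l)\le2\varepsilon$.

Inequality (4.1) gives $d(x^{i+1})\le d(x^i)+\rho_i$, so $d(x^i)\ge\varepsilon$ for $k\le i<l$. By Lemmas 2.2 and 3.4(i), the numbers $\delta_i$ with $k\le i<l$ have a positive lower bound which is the same for all these large $l$.

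Apply Lemma 3.4(iii), choosing $\eta>0$ if $\operatorname{int}C\ne\emptyset$. Since the iterates are bounded, there are $c,M>0$, independent of $l$, such that
$$\|x^{i+1}-p\|^2\le\|x^i-p\|^2+M\rho_i-cw_i\qquad(k\le i<l).$$
Hence $c\,w[k,l)\le\|x^k-p\|^2+2M\varepsilon$. The right-hand side is bounded, which contradicts (1.3). ∎

**Lemma 4.2.** *If $\mathcal F(x^*)\ne0$ and $x^k\to x^*$, then $\{\alpha_k\}$ dominates $\{\rho_k\}$.*

**Proof.** The vectors $g^i$ converge to a unit vector $g$. Sum (3.1) and take the inner product with $g$. For large $k$ and all $l>k$, we obtain
$$\tfrac12\rho[k,l)\le\|x^l-x^k\|+\alpha[k,l)\sup_{i\ge k}d(z^i).$$
Both $\sup_{l>k}\|x^l-x^k\|$ and $\sup_{i\ge k}d(z^i)$ tend to $0$, and the assertion follows. ∎

**Lemma 4.3.** *Suppose that $\operatorname{int}C=\emptyset$ and that $C$ is not a hyperplane. There are a subgradient projection $T$ and an operator $\mathcal F(x)=x-a$ with the following property: if the sequence started at $x^0=x^*$ converges to $x^*$, then $\{w_k\}$ dominates $\{\rho_k\}$.*

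**Proof.** The set $C$ is a proper subset of a hyperplane with some unit normal $v_1$. Project onto $C$ a point of this hyperplane which is not in $C$, and take the projection as the origin. We obtain a unit vector $v_2\perp v_1$ such that the coordinates $\xi_j=\langle v_j,x\rangle$ satisfy $\xi_1=0$ and $\xi_2\le0$ on $C$. Let $\kappa=\tan(\pi/8)$ and
$$f(x):=\max\Big\{|\xi_1|,\ \frac{|\xi_1|+\kappa\xi_2}{2},\ \frac\kappa4d(x)\Big\}.$$
This function is convex and $C=\{x\mid f(x)\le0\}$.

For $j=1,3$, let $S_j$ be the closed convex sector in $\operatorname{span}\{v_1,v_2\}$ with axis $v_2$ and half-angle $j\pi/8$. On $S_3\setminus\{0\}$ the second term of $f$ is at least $\kappa\|x\|/2$, so it exceeds the third. At such a point $f$ therefore agrees with one of its four linear minorants
$$\pm\xi_1,\qquad(\pm\xi_1+\kappa\xi_2)/2.$$
We use the gradient of that minorant $\ell$ to define $T(x)$, so that $H(x,T(x))=\{\ell\le0\}$. Elsewhere the subgradients are arbitrary. Finally, let $a$ be a positive multiple of $v_2$ with $\|a\|\sin(\pi/8)\ge\sup_k\rho_k$. Then $x^*=P_C(a)=0$.

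We claim that $x^k\in S_3$ for all $k$. Suppose that $x^k\in S_3$. The point $z^k$ lies in the same plane, and it is either on the segment $[x^k,a]$ or within $\rho_k$ of $a$. Hence $z^k\in S_3$, and $z^k\in S_1$ if $x^k\in S_1$. If $x^k=0$, then $x^{k+1}=z^k$. Otherwise there are two cases.

- If $\ell=\pm\xi_1$, the relaxed projection preserves $\xi_2$ and does not increase $|\xi_1|$. So $x^{k+1}\in S_3$.
- If $\ell=(\pm\xi_1+\kappa\xi_2)/2$, then $|\xi_1|\le\kappa\xi_2$ at $x^k$, so $x^k,z^k\in S_1$. The line $\ell=0$ in our plane makes the angle $\pi/8$ with $v_2$. Hence the mirror image of $z^k$ in this line belongs to $S_3$. The point $x^{k+1}$ lies on the segment joining $z^k$ to that image.

This proves the claim.

Now assume that $x^k\to0$. Then $-g^k\to v_2$. Since $\cos(3\pi/8)>1/3$, the claim gives $\|z^k\|\ge\|x^k\|+\rho_k/3$ for large $k$. Each $H_k$ is either $\mathbb R^n$ or a half-space whose boundary contains $0$, so
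$$\|x^{k+1}\|^2=\|z^k\|^2-w_k\delta_k^2\ge(1-w_k)\|z^k\|^2.$$
As $0\le w_k\le1$, it follows that $\|x^{k+1}\|\ge\|x^k\|+\rho_k/3-w_k\|z^k\|$. Thus, for large $k$ and all $l>k$,
$$\tfrac13\rho[k,l)\le\|x^l\|+w[k,l)\sup_{i\ge k}\|z^i\|.$$
Since $x^i\to0$ and $z^i\to0$, this implies (1.3). ∎

**Theorem 4.4.** *Let (2.1) hold and let $\alpha_k\in[0,2]$.*

(i) *If $\{w_k\}$ dominates $\{\rho_k\}$, then Algorithm 3.3 converges to $x^*$ for every admissible $T$, every $\mathcal F$ satisfying Conditions 3.1 and 3.2, and every $x^0$.*

(ii) *Suppose that $C$ is neither $\mathbb R^n$ nor a hyperplane, and that $\{w_k\}$ does not dominate $\{\rho_k\}$. Then there are a subgradient projection $T$ and an operator $\mathcal F(x)=x-a$ for which the sequence started at $x^*$ does not converge to $x^*$.*

**Proof.** (i) Fix $\zeta>0$. By Lemmas 4.1 and 3.5 and by (4.1), there is $c>0$ such that, for all large $k$ with $\|x^k-x^*\|\ge\zeta$,
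$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2c\rho_k+\rho_k^2\le\|x^k-x^*\|^2-c\rho_k.$$
By (2.1), the sequence visits $B(x^*,\zeta)$ infinitely often. A step from this ball ends within $\zeta+\rho_k$ of $x^*$, and a late step from outside it decreases the distance to $x^*$. Hence $\limsup_k\|x^k-x^*\|\le\zeta$.

(ii) If $\operatorname{int}C=\emptyset$, apply Lemma 4.3. Otherwise choose $a\notin C$ and $T=P_C$, which is the subgradient projection relative to $d$, and apply Lemma 4.2. ∎

**Remark 4.5.** Part (i) contains [2, Theorem 4.5]. If $\operatorname{int}C\ne\emptyset$ and $\mathcal F(x^*)\neq0$, then Lemma 4.2 shows that (1.3) is necessary for each individual $T$ and $x^0$. For a hyperplane, our results show that domination by $\{\alpha_k(2-\alpha_k)\}$ is sufficient and that domination by $\{\alpha_k\}$ is necessary. We do not close the gap in that case.

## 5. Local convergence beyond reflections

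Let $\alpha_k\equiv\alpha>2$. If $C\subseteq B(x^*,r)$ and $T(x^k)=P_C(x^k)$, then Lemma 3.4(iv) gives
$$\|x^{k+1}-x^*\|\ge(\alpha-1)\|x^k-x^*\|-\alpha r-(1+\alpha)\rho_k.\tag{5.1}$$
So global convergence fails for $T=P_C$ whenever $C$ is bounded.

If $\operatorname{int}C=\emptyset$, even local convergence fails for $T=P_C$. Indeed, let $v$ be a unit vector orthogonal to $C-x^*$. By Lemma 3.4(iv), the numbers $s_k=|\langle v,x^k-x^*\rangle|$ satisfy $s_{k+1}\ge(\alpha-1)s_k-(1+\alpha)\rho_k$.

We therefore assume in this section that $\operatorname{int}C\ne\emptyset$, and we study the iteration near $x^*$. We denote by $\alpha^*$ the critical parameter of $C$ at the solution $x^*$.

**Definition 5.1.** The solution $x^*$ is *asymptotically stable* if for every $R>0$ there are $\delta>0$ and $k_0$ with the following property. Whenever the iteration is started at an index $k\ge k_0$ from a point $x^k\in B(x^*,\delta)$, it remains in $B(x^*,R)$ and converges to $x^*$.

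**Lemma 5.2.** *Let $\sup_k\alpha_k<\alpha^*$. There are $R_0,\Gamma>0$ such that*
$$t[k,l)\le\Gamma\big(d(x^k)+\rho[k,l)\big)$$
*whenever $z^i\in B(x^*,R_0)$ for $k\le i<l$.*

**Proof.** If $x^*\in\operatorname{int}C$, choose $B(x^*,R_0)\subseteq C$. Then all these $t_i$ vanish.

Otherwise fix $\bar\alpha$ with $\sup_k\alpha_k<\bar\alpha<\alpha^*$, and put $G=G(\bar\alpha)$ and $\varepsilon=1/(4G)$. Consider the unit vectors $u$ for which some $z\in B(x^*,R_0)$ satisfies $\langle u,p-z\rangle\ge0$ for all $p\in C$. As $R_0\to0$, every cluster point of such vectors belongs to $U$. So we may choose $R_0$ so that all of them lie within $\varepsilon$ of $U$.

Discard the indices with $t_i=0$. By Lemma 3.4(ii), each remaining $u^i$ lies within $\varepsilon$ of some $\tilde u_i\in U$. Put $p=P_C(x^k)$, $P=d(x^k)+\rho[k,l)$ and $L=t[k,l)$. By Lemma 3.4(ii) and (3.1),
$$\frac{t_i}{\bar\alpha}\le\delta_i\le\langle u^i,p-z^i\rangle\le P-\Big\langle u^i,\sum_{k\le j<i}t_ju^j\Big\rangle\le P+2\varepsilon L-\Big\langle\tilde u_i,\sum_{k\le j<i}t_j\tilde u_j\Big\rangle.$$
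Definition 2.5 now gives $L\le G(P+2\varepsilon L)=GP+L/2$. We may take $\Gamma=2G$. ∎

**Lemma 5.3.** *Let $\sup_k\alpha_k<\alpha^*$, let $\{\alpha_k\}$ dominate $\{\rho_k\}$, and let $0<\zeta\le R_0/2$. There are $s\in(0,\zeta/4]$, $c>0$, $k_0$ and numbers $\varepsilon_k\to0$ with the following property. If $k\ge k_0$, $\|x^k-x^*\|\le R_0/2$ and $d(x^k)\le s$, then there is $l>k$ such that*

(a) $d(x^l)\le\varepsilon_k\le s$;

(b) $\|x^i-x^k\|\le\zeta/4$ *for* $k\le i\le l$;

(c) $\|x^l-x^*\|^2\le\|x^k-x^*\|^2-cs$ *if* $\|x^k-x^*\|\ge\zeta/2$.

**Proof.** Let $\varepsilon,c$ be given by Lemma 3.5 for the radii $\zeta/4$ and $R_0$. Put $K=5\Gamma+4$, and choose $s>0$ with
$$Ks\le\zeta/4,\qquad(K+1)s\le\varepsilon,\qquad K^2s\le c.$$
Take $k$ so large that $\rho_i\le s$ for all $i\ge k$. Let $m$ be the largest index with $\rho[k,m)\le4s$, and let $k'$ be the first index with $\rho[k,k')\ge s$. Then $\rho[k,m)\ge3s$ and $\rho[k,k')\le2s$, so $\rho[k',m)\ge s$.

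Suppose that $k\le j\le m$ and that $z^i\in B(x^*,R_0)$ for $k\le i<j$. Lemma 5.2 gives $t[k,j)\le5\Gamma s$. By (3.1), the point $x^j$ lies within $Ks$ of $x^k$, and so does $z^j$ if $j<m$. These points therefore belong to $B(x^*,R_0)$. By induction,
$$t[k,m)\le5\Gamma s,\qquad\|x^i-x^k\|\le Ks\quad(k\le i\le m).\tag{5.2}$$

Choose $l\in[k',m)$ with the smallest $\delta_l$. Then (b) holds. By (5.2) and Lemma 3.4(i),
$$\|x^l-T(x^l)\|\le\frac{5\Gamma s}{\alpha[k',m)}+\sup_{i\ge k}\rho_i.$$
The right-hand side does not depend on the iterates, and by domination it tends to $0$ as $k\to\infty$. Lemma 2.2, applied in $B(x^*,R_0)$, gives $d(x^l)\le\varepsilon_k$ for some numbers $\varepsilon_k\to0$ independent of the iterates. This proves (a) for large $k_0$.

If $\|x^k-x^*\|\ge\zeta/2$, then (5.2) shows that Lemma 3.5 applies to every $x^i$ with $k\le i<l$. Together with Lemma 3.4(iii), it gives
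$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-2c\rho_i+\rho_i^2+t_i^2.$$
Now $\rho[k,l)\ge s$ and $\sum_{k\le i<l}(\rho_i^2+t_i^2)\le K^2s^2\le cs$. Summation yields (c). ∎

**Theorem 5.4.** *Assume (2.1), Condition 3.1 and $\operatorname{int}C\ne\emptyset$. If $\{\alpha_k\}$ dominates $\{\rho_k\}$ and $\sup_k\alpha_k<\alpha^*$, then $x^*$ is asymptotically stable for every admissible $T$.*

**Proof.** Given $R>0$, apply Lemma 5.3 with $\zeta=\min\{R,R_0/2\}$, and let $\delta=s$. Start at an index $k_1\ge k_0$ with $\|x^{k_1}-x^*\|\le\delta$.

Repeated application of the lemma produces indices $k_1<k_2<\cdots$. Indeed, by (b) and (c), the numbers $r_j=\|x^{k_j}-x^*\|$ satisfy
$$r_{j+1}\le\max\{r_j,3\zeta/4\},$$
and (a) gives $d(x^{k_{j+1}})\le s$, so the hypotheses persist. By (b), all the iterates remain in $B(x^*,\zeta)$. By (a), $d(x^{k_j})\to0$.

Now let $0<\zeta'\le\zeta$. At a sufficiently late $k_j$, the hypotheses of Lemma 5.3 hold for $\zeta'$, and we repeat the construction from there. By (c), some $r_j$ falls below $\zeta'/2$. From then on $r_j\le3\zeta'/4$, and all the iterates lie in $B(x^*,\zeta')$. Since $\zeta'$ is arbitrary, $x^k\to x^*$. ∎

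**Theorem 5.5.** *Assume (2.1), Condition 3.1 and $\operatorname{int}C\ne\emptyset$, and let $\alpha_k\equiv\alpha\ge\alpha^*$. For every $R>0$ there is an admissible $T$ for which some runs, started at arbitrarily large indices and arbitrarily close to $x^*$, leave $B(x^*,R)$. In particular, $x^*$ is not asymptotically stable. If $C$ is bounded, then $T$ can be chosen so that these runs tend to infinity.*

**Proof.** Take $x^*=0$. Since $\alpha^*<\infty$, this is a boundary point of $C$. Put
$$Q(y,v):=\|v\|^2+\alpha\langle v,y\rangle.$$
A *move* at $y$ is a vector $v\in N\setminus\{0\}$ with $Q(y,v)\le0$. It leads to $y+v$, and it is *strict* if $Q(y,v)<0$. A *path* is a finite, possibly empty, succession of moves. It is *strict* if all its moves are strict.

By Lemma 7.1 (see the Appendix), there are points $p_m\to0$, with $p_0\neq0$, such that strict paths from $p_m$ end arbitrarily close to $p_{m-1}$. After scaling, we may assume that $p_0\in B_0:=\{y\mid\|y\|>R\}$.

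*Step 1: stages.* For $m=1,2,\dots$ choose a strict path from $p_m$ which ends in the open set $B_{m-1}$. Then choose $\eta_m\in(0,1/m)$ and let $B_m$ be the open ball of radius $\eta_m$ about $p_m$.

By *stage $m$* we mean starting anywhere in $B_m$ and applying the moves of this path in order, each with an additive error of norm at most $\eta_m$. We take $\eta_m$ so small that, during stage $m$:

- each move is strict at the point where it is applied;
- all points stay within $1/m$ of the chosen path;
- the last point lies in $B_{m-1}$.

Both ends of the $m$-th path tend to $0$, and by (2.3) so does its length. Hence all the points which can occur in stage $m$ tend to $0$ uniformly as $m\to\infty$.

*Step 2: runs.* We construct runs $m=1,2,\dots$ successively, defining $T$ at finitely many new points in each. Run $m$ starts at a point of $B_m$ where $T$ is not yet defined. It follows stages $m,m-1,\dots,1$, and we stop its construction as soon as it leaves $B(0,R)$.

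Put $\eta=\min_{j\le m}\eta_j$. Choose the starting index $k\ge m$ so large that, for all $i\ge k$, we have $(1+\alpha)\rho_i\le\eta/2$ and $\alpha\rho_i<\|v\|/2$ for every move $v$ of these stages.

Suppose that $T$ is not yet defined at the current iterate $x^i$, and that the next move is $v$. Put $u=v/\|v\|$ and
$$T(x^i):=x^i+\frac\lambda\alpha v,$$
where $\lambda\in[1/2,1]$ and $(1-\lambda)\|v\|\le\eta/2$. For $p\in C$ we have
$$\langle u,p-x^i\rangle\ge-\langle u,x^i\rangle>\|v\|/\alpha.$$
Thus $x^i\notin C$ and $C\subseteq H(x^i,T(x^i))$. By Lemma 3.4(iv), $\|x^{i+1}-x^i-v\|\le\eta$, as Step 1 requires. Moreover,
$$x^{i+1}=z^i+\big(\lambda\|v\|+\alpha\langle u,x^i-z^i\rangle\big)u$$
depends injectively on $\lambda$. So we can choose $\lambda$ such that $x^{i+1}$ avoids the finitely many points where $T$ is already defined. The construction therefore continues, and the run leaves $B(0,R)$ by the end of stage $1$ at the latest.

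*Step 3: admissibility.* At all the remaining points put $T=P_C$. Then $T$ is a cutter and $\operatorname{Fix}(T)=C$.

Let $y^j\to y$ and $\|y^j-T(y^j)\|\to0$. If $T(y^j)=P_C(y^j)$ infinitely often, then $y\in C$. Otherwise, for large $j$, the value $T(y^j)$ was assigned in some stage $m_j$ of some run. In any fixed stage, $\|x-T(x)\|$ is at least $1/(2\alpha)$ times the norm of its shortest move. Hence $m_j\to\infty$, and Step 1 gives $y=0\in C$. So $T$ is admissible.

Finally, let $C$ be bounded. We have $\alpha>2$, and $T=P_C$ outside $B(0,R)$. We may enlarge $R$ at the outset so that (5.1) gives $\|x^{i+1}\|\ge\frac\alpha2\|x^i\|$ whenever $\|x^i\|>R$. Then all the constructed runs tend to infinity. ∎

## 6. An application

Let $\operatorname{int}C\ne\emptyset$, and suppose that the normal cone at $x^*$ has dimension one or two. This covers every boundary point in the plane. It also covers boundary points of a set given by finitely many differentiable convex inequalities with a Slater point, provided that at most two of them are active.

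In this case $U$ is an arc of length $\omega$, and its midpoint shows that $2\theta=\pi-\omega$. Proposition 2.6 gives
$$\alpha^*=\begin{cases}\infty&\text{if }\omega\le\pi/2,\\[1mm] \dfrac2{1-\sin\omega}&\text{if }\omega>\pi/2.\end{cases}$$
At a planar corner of angle $\psi$ we have $\omega=\pi-\psi$. For instance, $\alpha^*=4$ when $\psi=\pi/6$, and $\alpha^*=8+4\sqrt3$ at a vertex of an equilateral triangle. At a smooth boundary point, every constant $\alpha>0$ gives local convergence.

The operator in Theorem 5.5 is specially constructed. For circular cones, the same threshold is attained by the metric projection and by the subgradient projection used by Fukushima.

**Example 6.1.** Let $n\ge2$ and $0<\theta<\pi/4$. Write $x=(\xi,h)\in\mathbb R^{n-1}\times\mathbb R$, and put
$$f(x):=\|\xi\|\cos\theta-h\sin\theta,\qquad C:=\{x\mid f(x)\le0\},\qquad\mathcal F(x):=x+(0,1).$$
Then $x^*=0$ and $\omega=\pi-2\theta$, so
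$$\alpha^*=\frac2{1-\sin2\theta}=\frac2{(\cos\theta-\sin\theta)^2}.$$
Let $T$ be either $P_C$ or a subgradient projection relative to $f$, and let $\alpha_k\equiv\alpha$. For $0<\alpha<\alpha^*$, the solution is asymptotically stable by Theorem 5.4.

Now let $\alpha\ge\alpha^*$, and put $\ell(x):=\|\xi\|-h$. In the region where $h\ge0$ and $\ell(x)>0$, both operators are given by
$$T(x)=x+f(x)\Big(-\frac{\xi}{\|\xi\|}\cos\theta,\ \sin\theta\Big),$$
and $f(x)\ge\ell(x)\cos\theta$. The point $x^+=x+\alpha(T(x)-x)$ therefore has last coordinate at least $\ell(x)\sin2\theta$. It also satisfies
$$\ell(x^+)\ge\alpha f(x)(\cos\theta-\sin\theta)-\|\xi\|-h\ge\Lambda\,\ell(x),\qquad\Lambda:=\frac{\cos\theta+\sin\theta}{\cos\theta-\sin\theta}>1.$$

Take any $\delta>0$. Start at $x^k=(\xi,0)$ with $\|\xi\|=\delta$, where $k$ is so large that
$$(1+\alpha)\rho_i\le\delta\min\{\sin2\theta,(\Lambda-1)/4\}\quad\text{for all }i\ge k.$$
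The function $\ell$ is $2$-Lipschitz. By Lemma 3.4(iv) and induction, the iterates remain in the above region and satisfy
$$\ell(x^{i+1})\ge\frac{1+\Lambda}2\,\ell(x^i).$$
Thus they diverge geometrically, even when $\alpha=\alpha^*$.

## 7. Appendix

We use the moves and paths defined in the proof of Theorem 5.5.

**Lemma 7.1.** *Let $\operatorname{int}C\neq\emptyset$ and $\alpha^*\le\alpha<\infty$. There are points $p_0\ne0,p_1,p_2,\dots$ tending to $0$ such that, for every $m\ge1$, strict paths from $p_m$ end arbitrarily close to $p_{m-1}$.*

**Proof.** By Proposition 2.6, $\alpha>2$ and $G(\alpha)=\infty$. Put
$$D(y):=\max\Big\{0,\ \max_{u\in U}\langle-u,y\rangle\Big\}.$$
This function is $1$-Lipschitz and positively homogeneous. Every move $v$ at $y$ satisfies $\|v\|\le\alpha D(y)$.

*Step 1: normalized paths.* By (2.5), every $\alpha$-sequence defines a path from $-e/\nu$. By (2.4), these paths contain arbitrarily long moves, so $D$ is unbounded on them. Cut such a path at a point where $D$ is maximal, and divide it by this maximum.

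We obtain a sequence of paths whose initial points tend to $0$, along which $D\le1$, and at whose final points $D=1$. Let one of them have length $L$ and lead from $y$ to $y'$. Its moves have norm at most $\alpha$, and each has a nonpositive inner product with the point where it is applied. So
$$\|y'\|^2\le\|y\|^2+\alpha L.$$
By (2.3), we also have $\nu L\le\|y'\|+\|y\|$. Hence all the lengths are bounded by some $L_0$.

*Step 2: the points $p_m$.* Let $y^{i,m}$ be the last point of the $i$-th path at which $D\le2^{-m}$. For each $m\ge0$, it exists when $i$ is large. A move multiplies $D$ by at most $1+\alpha$. Therefore $D\ge2^{-m}/(1+\alpha)$ at $y^{i,m}$ and at all later points of the path.

By a diagonal argument, we may assume that $y^{i,m}\to\bar p_m$ as $i\to\infty$, for every $m$. Since $\sum_m\|\bar p_m-\bar p_{m-1}\|\le L_0$, the points $\bar p_m$ converge to some $\bar p$, and $D(\bar p)=0$.

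Thus $\langle v,\bar p\rangle\ge0$ for all $v\in N$. Translation by $-\bar p$ therefore maps paths to paths and does not decrease $D$. Put $p_m:=\bar p_m-\bar p$. Then $p_m\to0$ and $D(p_0)\ge1$, so $p_0\neq0$.

*Step 3: strict paths from $p_m$.* Fix $m\ge1$ and put $\sigma=2^{-m-1}/(1+\alpha)$. By Step 2, there are paths $y_{j+1}=y_j+v_j$ of length at most $L_0$, along which $D\ge2\sigma$, whose ends are arbitrarily close to $p_m$ and $p_{m-1}$.

Let $\eta_0>0$ be small, and take such a path with its ends within $\eta_0$ of these two points. Define
$$M:=\frac{2\alpha(\sigma+L_0)}{\sigma^2},\qquad\eta_{j+1}:=\eta_j(1+M\|v_j\|),\qquad s_j:=\frac{2\alpha\eta_j\|v_j\|}{\sigma^2}.$$
We have $\eta_j\le\eta_0\exp(ML_0)$. So $\eta_j\le\sigma$ and $0<s_j\le1$ for all $j$, provided that $\eta_0$ is small enough.

We construct a strict path from $y_0'=p_m$ with $\|y_j'-y_j\|\le\eta_j$. Given $y_j'$, we have $D(y_j')\ge\sigma$, so there is $u\in U$ with $\langle u,y_j'\rangle\le-\sigma$. Then
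$$Q(y_j',\sigma u)\le-\sigma^2,\qquad Q(y_j',v_j)\le\alpha\eta_j\|v_j\|.$$
Put $v_j':=(1-s_j)v_j+s_j\sigma u\in N$. Since $Q$ is convex in its second argument,
$$Q(y_j',v_j')\le\alpha\eta_j\|v_j\|-s_j\sigma^2<0.$$
So $v_j'$ is a strict move at $y_j'$. Moreover,
$$\|v_j'-v_j\|\le s_j(\sigma+L_0)=M\eta_j\|v_j\|.$$
Hence $y_{j+1}':=y_j'+v_j'$ lies within $\eta_{j+1}$ of $y_{j+1}$, which completes the induction.

The resulting strict path ends within $\eta_0(1+\exp(ML_0))$ of $p_{m-1}$. Since $\eta_0$ can be arbitrarily small, the lemma follows. ∎
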